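\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{{\mathfrak A}}
\newcommand{\mB}{{\mathfrak B}}
\newcommand{\mC}{{\mathfrak C}}
\newcommand{\mE}{{\mathfrak E}}
\newcommand{\mT}{{\mathfrak T}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\fo}{{\rm FO}}
\newcommand{\np}{{\rm NP}}
\newcommand{\Ptime}{{\rm PTIME}}
\newcommand{\Fr}{{\rm Fr}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\CSP}{{\rm CSP}}
\newcommand{\LIN}{{\rm LIN}}
\newcommand{\Lw}{L^{\omega}_{\infty\omega}}
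\newcommand{\Cw}{C^{\omega}_{\infty\omega}}
\newcommand{\Lk}{L^{k}_{\infty\omega}}
\newcommand{\Ck}{C^{k}_{\infty\omega}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\pb}[1]{\textsc{#1}}

\begin{document}

\title{Tractable Logics in Lax Team Semantics\\ and the Problem of Capturing Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how expressive an extension of first-order logic by dependency atoms can be, under lax team semantics, if its data complexity is to stay in PTIME. For first-order definable atoms, we show that every logic expressing even cardinality has a model-checking problem that is NP-hard under Turing reductions. For atoms definable in finite-variable logic with counting, the same holds of every logic expressing a finite-domain constraint satisfaction problem of unbounded width. Hence some logic with such atoms captures PTIME on all finite structures if and only if $\Ptime=\np$. Assuming that 3-SAT needs exponential-size circuits for all large numbers of variables, we also characterize the tractable extensions of inclusion logic by arbitrary atoms: they are those in which all largest subteams satisfying a formula can be listed in polynomial time. Finally, using first-order atoms that refer to the universe, we construct a tractable logic that is not contained in finite-variable logic with counting and that captures PTIME on almost all graphs.
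\end{abstract}

\section{Introduction}

This article concerns the data complexity of the logics obtained by adding dependency atoms to first-order logic. The best known examples are dependence logic \cite{Vaa07}, independence logic \cite{GV13} and inclusion logic \cite{Gal12}. Their formulas are evaluated on teams, that is, on sets of assignments, and their atoms state properties of the relations determined by a team. Any isomorphism-invariant property of relations can serve as an atom in this way \cite{Kuu15}, so every set $\calD$ of such properties gives a logic $\fo(\calD)$. We use the lax semantics throughout, and we call a logic \emph{tractable} if the model-checking problem of each of its formulas is in $\Ptime$.

We first recall what is known about tractability. Dependence and independence logic are equivalent on sentences to existential second-order logic, so they capture $\np$ by Fagin's theorem \cite{Fag74}. Galliani and Hella \cite{GH13} proved that inclusion logic is equivalent to positive greatest fixed point logic. It is therefore tractable and captures $\Ptime$ on ordered structures, but it cannot say that a set has even size. They also showed that inclusion logic defines every first-order atom that is closed under unions on all structures, finite or infinite. Gr\"adel and Hegselmann \cite{GH16} added counting constructs to team semantics and reached fixed point logic with counting. At the lower end, Galliani has investigated which atoms add nothing to first-order logic, and has characterized them among the domain-independent disjunctive embedded dependencies \cite{Gal15,Gal25}. A second line of work classifies individual formulas. It began with Jarmo Kontinen's results on disjunctions of dependence atoms \cite{Kon13} and includes \cite{HH22,FKM26,BFH26}.

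Our starting point is the study of the tractability frontier by Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen \cite{DKRV}. Their two main algorithms are reductions to $2$-\pb{sat} and to \pb{dual-horn-sat}, and the second of these covers all of inclusion logic. Their hardness results show how little is needed to cross the frontier. For example, model checking is $\np$-complete for
\[ (x\perp y)\vee(x\perp y)\vee(x\perp y)\vee x\neq y. \]
These results concern three particular kinds of atoms, and one may hope that better chosen atoms give much stronger tractable logics. Can first-order atoms provide counting, or Gaussian elimination, without providing $\np$-hardness? Can they give exactly $\Ptime$? The last question is the team-semantical case of the problem of finding a logic for polynomial time \cite{Gur88}. An inexpressibility argument alone cannot answer it, because first-order atoms suffice to express all of $\np$.

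We answer these questions without restricting the syntactic form, the arity or the number of the atoms. Call a logic \emph{$\np$-hard} if the model-checking problem of one of its sentences is $\np$-hard under polynomial-time Turing reductions. Our results are the following.
\begin{enumerate}
\item A logic with first-order atoms that expresses even cardinality, equicardinality or the existence of a perfect matching is $\np$-hard (Theorem~\ref{thm:even}).
\item A logic with atoms definable in the finite-variable counting logic $\Cw$ that expresses solvability of linear equations modulo a prime is $\np$-hard (Theorem~\ref{thm:lin}). Hence \emph{some logic with first-order atoms, or with $\Cw$-definable atoms, captures $\Ptime$ if and only if $\Ptime=\np$} (Corollary~\ref{cor:capture}).
\item If $\Ptime\ne\np$, a finite-domain constraint satisfaction problem is definable in a tractable logic with $\Cw$-definable atoms exactly when it has bounded width, and exactly when it is definable in inclusion logic (Theorem~\ref{thm:csp}).
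\item Assume that $3$-\pb{sat} needs exponential-size circuits for all large numbers of variables. Then an extension of inclusion logic by arbitrary atoms is tractable exactly when, for each formula, all the largest satisfying subteams of a team can be listed in polynomial time (Theorem~\ref{thm:criterion}).
\item Inclusion logic is nevertheless not the strongest tractable logic with first-order atoms, when atoms may refer to the universe. There is one that is not contained in $\Cw$ and that captures $\Ptime$ on almost all graphs (Corollary~\ref{cor:beyond}).
\end{enumerate}

The first three results come from Theorem~\ref{thm:symmetry}, which holds for all atoms. It says that a logic is $\np$-hard if one of its sentences can be verified on disjoint copies of a fixed structure only by breaking a symmetry in every copy. The broken symmetries are used as Boolean variables. The difficulty is that the lax semantics lets a team take both values of such a variable, and we know nothing about how the atoms respond. We arrange that every spurious solution is strictly larger than the one from which the reduction was built. The reduction can then be restarted from it, and this can happen only polynomially often.

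Several ingredients come from elsewhere. We view satisfaction through model-checking games, as in \cite{Gra13}, and through the dual-Horn translation of \cite{DKRV}. The systems of equations in Section~\ref{sec:definable} are versions of those in \cite{CFI92,ABD09}. The use of invariant second-order witnesses is familiar from implicit definability \cite{Kol90,DHK95}; there invariance follows from uniqueness, whereas we derive it from tractability. The fourth result uses Berkowitz's treatment of slice functions \cite{Ber82}. Extracting non-uniform hardness from the mere size of a family of solutions has a precedent in \cite{PSS08}.

\section{Preliminaries}

We collect here the notions and published results on which the proofs depend. Structures are finite and relational, and $A$ denotes the universe of $\mA$. As is customary in team semantics, definability and model checking refer to structures with at least two elements. We write $\mB+\mC$ for disjoint union and $n\mB$ for the disjoint union of $n$ copies of $\mB$.

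A \emph{team} $X$ of $\mA$ is a set of assignments into $A$ with a common finite domain. We put $X(\tu x)=\{s(\tu x):s\in X\}$.

\begin{definition}
A \emph{dependency} is an isomorphism-closed class $D$ of structures $(A,R_1,\dots,R_r)$ of a fixed vocabulary. It is \emph{first-order} if it is the class of finite models of a first-order sentence, and similarly for other logics. For a set $\calD$ of dependencies, the formulas of $\fo(\calD)$ are built with $\wedge,\vee,\exists,\forall$ from first-order literals and atoms $D(\tu x_1;\dots;\tu x_r)$, where $D\in\calD$. The relation $\mA\models_X\phi$ is defined by the following conditions.
\begin{itemize}
\item A literal holds in $X$ if every $s\in X$ satisfies it.
\item $D(\tu x_1;\dots;\tu x_r)$ holds in $X$ if $(A,X(\tu x_1),\dots,X(\tu x_r))\in D$.
\item $\psi\wedge\theta$ holds in $X$ if both conjuncts do.
\item $\psi\vee\theta$ holds in $X$ if $X=Y\cup Z$ with $\mA\models_Y\psi$ and $\mA\models_Z\theta$.
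\item $\exists x\psi$ holds in $X$ if $\psi$ holds in $\{s(a/x):s\in X,\ a\in F(s)\}$ for some choice of non-empty sets $F(s)\subseteq A$.
\item $\forall x\psi$ holds in $X$ if $\psi$ holds in $\{s(a/x):s\in X,\ a\in A\}$.
\end{itemize}
A sentence is true in $\mA$ if it holds in the team $\{\emptyset\}$.
\end{definition}

The inclusion atom $\tu x\subseteq\tu y$ says that $X(\tu x)\subseteq X(\tu y)$. Inclusion logic has these atoms in all arities, and $\fo(\subseteq,\calD)$ is its extension by $\calD$. All these logics are \emph{local}: satisfaction of $\phi$ depends only on the restriction of the team to the free variables $\Fr(\phi)$. The induction in \cite{Gal12} applies to arbitrary atoms.

The problem $\MC(\phi)$ asks, given $\mA$ and a team $X$ with domain $\Fr(\phi)$, whether $\mA\models_X\phi$. It reduces to model checking for the sentence $\forall\tu x(\neg T(\tu x)\vee(T(\tu x)\wedge\phi))$, where $\tu x$ lists $\Fr(\phi)$ and $T$ is interpreted by $X(\tu x)$. So a logic is tractable as soon as its sentences are. It \emph{captures} $\Ptime$ if its sentences define exactly the isomorphism-closed classes decidable in polynomial time.

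\subsection{Satisfiability and constraint satisfaction problems}

A \pb{cnf} formula is \emph{dual-Horn} if no clause has two negative literals. We identify a truth assignment with its set of true variables. The models of a dual-Horn formula are closed under non-empty unions. In polynomial time one can test whether a model exists and compute the greatest one.

Theorem~\ref{thm:criterion}, and no other result, uses the following non-uniform, almost-everywhere form of the exponential time hypothesis. An instance with $n$ variables is encoded by one bit for each possible clause.
\begin{description}
\item[(H)] There are $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$, every Boolean circuit deciding $3$-\pb{sat} on $n$ variables has size at least $2^{\varepsilon n}$.
\end{description}

For a structure $\mT$, let $\CSP(\mT)$ be the class of structures that have a homomorphism to $\mT$. It has \emph{bounded width} if its complement is definable in Datalog \cite{FV98}. For a prime $p$, let $\mT_p$ have universe $\Z_p$ and one ternary relation for each equation $\lambda_1x+\lambda_2y+\lambda_3z=b$. Then $\LIN_p:=\CSP(\mT_p)$ is the class of solvable systems of such equations, and it belongs to $\Ptime$. A formula is \emph{primitive positive} if it is built from atomic formulas, including equalities, with $\wedge$ and $\exists$. We need the bounded width theorem of Barto and Kozik in the following form.

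\begin{theorem}[\cite{BK14}; see \cite{BKW17,BOP18} for this formulation]\label{thm:BK}
If $\CSP(\mT)$ does not have bounded width, then for some prime $p$ and some $d\ge1$ the structure $\mT_p$ is homomorphically equivalent to a structure with universe $T^d$ whose relations are defined in $\mT$ by primitive positive formulas.
\end{theorem}

\subsection{Finite-variable logics}

Let $\Lk$ be infinitary logic with $k$ variables, and let $\Ck$ be its extension by the quantifiers $\exists^{\ge m}$. Their unions over $k$ are $\Lw$ and $\Cw$. The former contains first-order logic and fixed point logic, and the latter contains fixed point logic with counting \cite{Ott97}.

A \emph{$k$-system} from $\mB'$ to $\mB$ is a non-empty family $\calF$ of partial isomorphisms, each with at most $k$ elements in its domain, that is closed under restrictions and has the back-and-forth property for members with fewer than $k$ elements. It is \emph{bijective} if for every such member $\pi$ there is a bijection $b\colon B'\to B$ with $\pi\cup\{(a,b(a))\}\in\calF$ for all $a\in B'$.

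\begin{proposition}[see \cite{Hel96,Ott97}]\label{prop:games}
Structures related by a $k$-system satisfy the same sentences of $\Lk$. If the system is bijective, they satisfy the same sentences of $\Ck$.
\end{proposition}

\section{Logics with arbitrary atoms}

Throughout this section $\calD$ is any set of dependencies. We do not even assume that its members are decidable.

\subsection{Witnesses}

Let $\phi$ be a sentence of $\fo(\calD)$. After renaming, no variable is quantified twice in $\phi$. For an occurrence $\psi$ of a subformula, let $V_\psi$ be the set of variables quantified above it.

A \emph{position} in $\mA$ is a pair $(\psi,s)$ with $s\colon V_\psi\to A$. The positions form a tree with root $(\phi,\emptyset)$. If $\psi$ is $\psi_1\wedge\psi_2$ or $\psi_1\vee\psi_2$, the children of $(\psi,s)$ are $(\psi_1,s)$ and $(\psi_2,s)$. If $\psi$ is $\exists x\psi_1$ or $\forall x\psi_1$, they are the positions $(\psi_1,s(a/x))$ for $a\in A$. Positions of disjunctions and existential formulas are \emph{choice positions}. For fixed $\phi$ the tree has polynomial size.

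\begin{definition}
A \emph{strategy} is a set $S$ of positions such that:
\begin{enumerate}[(i)]
\item $S$ contains the root, and the parent of each of its other members;
\item a choice position in $S$ has at least one child in $S$, and any other position in $S$ has all its children in $S$;
\item if $(\psi,s)\in S$ and $\psi$ is a literal, then $s$ satisfies $\psi$.
\end{enumerate}
Put $S_\psi=\{s:(\psi,s)\in S\}$. A strategy is a \emph{witness} if $\mA\models_{S_\delta}\delta$ for every occurrence $\delta$ of a dependency atom.
\end{definition}

\begin{lemma}\label{lem:witness}
\begin{enumerate}[(a)]
\item $\mA\models\phi$ if and only if $\phi$ has a witness in $\mA$.
\item The strategies are the models of a dual-Horn formula computable from $\mA$ in polynomial time.
\item Automorphisms of $\mA$, acting by $g(\psi,s)=(\psi,g\circ s)$, map witnesses to witnesses.
\item If the dependencies in $\phi$ are definable in $\Lw$ (in $\Cw$), then a sentence of $\Lw$ (of $\Cw$) says of $\mA$ and relations $S_\psi\subseteq A^{V_\psi}$ that these relations form a witness.
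\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (i) and (ii) say that $S_\phi=\{\emptyset\}$ and that the teams $S_\psi$ are related as the rules for the connectives and quantifiers require. This gives (a). Conditions (i)--(iii) consist of unit clauses and implications from one position to a disjunction of positions, which gives (b). Part (c) holds because dependencies are closed under isomorphism. For (d), note that (i)--(iii) are first-order conditions. The condition on an atom is obtained by substituting first-order definitions of the relations $S_\delta(\tu x_i)$ into the sentence defining the dependency.
\end{proof}

The next lemma shows that the logic can impose positive clauses on its own witnesses. We must do this without extra atoms, and without enlarging the universe, which the atoms can see.

\begin{lemma}\label{lem:clauses}
For every sentence $\phi\in\fo(\calD)$ and every $\ell$ there is a sentence $\phi^*\in\fo(\calD)$ such that the following task can be solved in polynomial time with an oracle for $\MC(\phi^*)$. Given $\mA$ and at most $|A|^\ell$ sets of positions, find a witness of $\phi$ that intersects each of the sets, or report that there is none.
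\end{lemma}

\begin{proof}
Call the given sets clauses. We first decide whether some witness intersects all clauses and avoids a given set $F$ of positions.

Take tuples $\tu u,\tu v$ of new variables, with lengths depending only on $\phi$ and $\ell$. The values of $\tu u$ are to name all clauses, with at least one value left over. The values of $\tu v$ are to name all positions and one further symbol $*$. For each occurrence $\psi$ take a new relation symbol $P_\psi$, let $\tu x_\psi$ list $V_\psi$, and define recursively
\[ \psi':=P_\psi(\tu v,\tu x_\psi)\wedge\psi^\circ. \]
Here $\psi^\circ$ is $\psi$ if $\psi$ is a literal or an atom, and otherwise it is $\psi$ with each immediate subformula $\theta$ replaced by $\theta'$. With one more relation symbol $E$, put
\[ \phi^*:=\forall\tu u\,\exists\tu v\,(E(\tu u,\tu v)\wedge\phi'). \]

Say that a position $q$ \emph{deviates} from a position $p$ if the parent of $q$ is a choice position and a proper ancestor of $p$, while $q$ is not on the path from the root to $p$. Nothing deviates from $*$. By induction along this path, a strategy in which no position deviates from $p$ contains $p$.

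Expand $\mA$ as follows. The relation $E$ links each clause to its members, and links every left-over value of $\tu u$ to $*$. The relation $P_\psi$ holds of $(p,s(\tu x_\psi))$ if $(\psi,s)$ is outside $F$ and does not deviate from $p$.

Suppose that $\phi^*$ has a witness $S^*$ in this expansion. Consider a value $(c,p)$ of $\tu u\,\tu v$ with which $S^*$ reaches $\phi'$. The positions of $S^*$ that carry this value determine a strategy $S^{c,p}$ for $\phi$, which avoids $F$ and does not deviate from $p$. Let $S$ be the union of these strategies. Then $S$ is a strategy avoiding $F$. Each clause $c$ occurs with some $p\in c$, and $p\in S^{c,p}\subseteq S$. No dependency atom mentions $\tu u$ or $\tu v$, so each atom receives the same relations from $S$ as from $S^*$. Thus $S$ is a witness as required.

Conversely, let $S$ be such a witness. For a clause $c$, choose a value $p\in c\cap S$ for $\tu v$. Continue with the strategy obtained from $S$ by deleting the positions that deviate from $p$, together with their descendants. For a left-over value of $\tu u$, choose $*$ and continue with $S$ itself. The union of all these strategies is $S$, so the atoms are satisfied, and $\phi^*$ is true.

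To find a witness when one exists, start with $F=\emptyset$ and go through the positions. Add a position to $F$ whenever the answer stays positive. At the end some witness intersects all clauses and avoids $F$. It contains every position outside $F$, since otherwise that position would have been added. So it is the complement of $F$.
\end{proof}

\subsection{Hardness from broken symmetries}

Let $G=\Aut(\mB)$. The group $G^n$ acts on $n\mB$, with its $i$th factor $G_i$ acting on the $i$th copy. A witness in $n\mB$ is \emph{symmetric at $i$} if it is invariant under $G_i$. We can now prove the main tool of the article.

\begin{theorem}\label{thm:symmetry}
Let $\phi$ be a sentence of $\fo(\calD)$, and let $\mB$ be a structure with $n\mB\models\phi$ for all $n\ge2$. Then $\fo(\calD)$ is $\np$-hard, or for some $n\ge2$ there is a witness of $\phi$ in $n\mB$ that is symmetric at some copy.
\end{theorem}

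\begin{proof}
Assume that there is no such witness. We decide $3$-\pb{sat} in polynomial time, using the task of Lemma~\ref{lem:clauses} as a subroutine.

Let $k\ge1$ bound the number of variables in $\phi$. A position $(\psi,s)$ \emph{touches} the copies in which $s$ takes a value. Below, orbits are orbits of $G^n$ on positions. All positions of an orbit touch the same copies, and there are at most $k$ of these. The factors belonging to the other copies fix the orbit pointwise. Hence an orbit has at most $|G|^k$ members, and a subset of an orbit has at most $|G|^k$ images under $G^n$. Both bounds are constants.

Let $\Gamma$ be a $3$-\pb{cnf} formula with variables $z_1,\dots,z_m$ and without repeated clauses. Put $n=(2k+1)m$, and compute a witness $S$ in $n\mB$ by Lemma~\ref{lem:clauses}. Then repeat the following round.

For each $i\le n$, the witness $S$ is not symmetric at $i$. So we can find $g_i\in G_i$ and an orbit $O_i$ such that the sets
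\[ T_i^0:=S\cap O_i\qquad\text{and}\qquad T_i^1:=g_i(S\cap O_i) \]
are different. They are subsets of $O_i$ of the same size. Join distinct indices $i,j$ by an edge if $O_i$ touches copy $j$ or $O_j$ touches copy $i$. Any $t$ indices span at most $kt$ edges, so every induced subgraph has a vertex of degree at most $2k$. The greedy algorithm therefore finds an independent set of size $m$. Renumber the copies so that this set is $\{1,\dots,m\}$. Then $g_j$ fixes $O_i$ pointwise for distinct $i,j\le m$.

Now ask for a witness $S'$ that meets these requirements:
\begin{enumerate}[(1)]
\item for every orbit $O$, the set $S'$ includes an image of $S\cap O$ under $G^n$;
\item for every clause of $\Gamma$, the set $S'$ includes $T_i^1$ for some literal $z_i$ of the clause, or $T_i^0$ for some literal $\neg z_i$ of the clause.
\end{enumerate}
Each single requirement is a monotone condition on at most $3|G|^k$ positions, so it is equivalent to a bounded number of positive clauses. The total number of clauses is bounded by a fixed polynomial in $n$. Thus Lemma~\ref{lem:clauses} applies with an $\ell$ that depends only on $\phi$ and $\mB$.

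Suppose that an assignment $\alpha$ satisfies $\Gamma$, and let $g$ be the product of the $g_i$ with $\alpha(z_i)=1$. Then $gS$ is a witness, and it satisfies (1). For $i\le m$ we have $gS\cap O_i=T_i^{\alpha(z_i)}$, so it also satisfies (2). Therefore, if no $S'$ exists, we may report that $\Gamma$ is unsatisfiable.

Otherwise we obtain some $S'$. By (1), $|S'\cap O|\ge|S\cap O|$ for every orbit $O$. There are two cases.
\begin{itemize}
\item If $|S'|=|S|$, then all these inequalities are equalities. Hence $S'$ cannot include both $T_i^0$ and $T_i^1$. Make $z_i$ true exactly when $T_i^1\subseteq S'$. By (2) this assignment satisfies $\Gamma$, and we report that $\Gamma$ is satisfiable.
\item If $|S'|>|S|$, we start a new round with $S'$ in place of $S$.
\end{itemize}
The number of rounds is at most the number of positions, which is polynomial in $n$.
\end{proof}

\section{Logics with definable atoms}\label{sec:definable}

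If the atoms are definable with finitely many variables, a symmetric witness can be carried over to a different structure. The next definition gives the condition under which this works.

\begin{definition}
A structure $\mB'$ \emph{$k$-imitates} $\mB$ if there is a $k$-system $\calF$ from $\mB'$ to $\mB$ such that, whenever $\pi_1,\pi_2\in\calF$ have the same domain, $\pi_2=g\circ\pi_1$ for some $g\in\Aut(\mB)$. It does so \emph{bijectively} if $\calF$ can be chosen bijective.
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that $\mB'$ $k$-imitates $\mB$. Let $\tu S$ be relations of arity at most $k$ on $\mB+\mC$ that are invariant under $\Aut(\mB)$, acting trivially on $\mC$. Then there are relations $\tu S'$ on $\mB'+\mC$ such that $(\mB'+\mC,\tu S')$ and $(\mB+\mC,\tu S)$ satisfy the same sentences of $\Lk$. If the imitation is bijective, the same holds for $\Ck$.
\end{lemma}

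\begin{proof}
Let $\calF^+$ consist of the maps with at most $k$ elements in their domain that agree with a member of $\calF$ on $B'$ and with the identity on $C$. This is a $k$-system from $\mB'+\mC$ to $\mB+\mC$, and it is bijective if $\calF$ is. By the forth property, every set of at most $k$ elements is the domain of a member of $\calF^+$.

For $S$ in $\tu S$, put $\tu a\in S'$ if and only if $\pi(\tu a)\in S$, where $\pi\in\calF^+$ is defined on the entries of $\tu a$. On these entries, any two choices of $\pi$ differ by an automorphism of $\mB$. As $S$ is invariant, the choice does not matter. Thus all members of $\calF^+$ are partial isomorphisms between the expansions, and Proposition~\ref{prop:games} applies.
\end{proof}

\begin{proposition}\label{prop:general}
Let $Q$ be a class definable in $\fo(\calD)$. Suppose that for every $k$ there are $\mB$ and $\mB'$ such that $\mB'$ $k$-imitates $\mB$ and
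\[ n\mB\in Q\quad\text{and}\quad\mB'+(n-1)\mB\notin Q\qquad\text{for all }n\ge2. \]
If the members of $\calD$ are definable in $\Lw$, then $\fo(\calD)$ is $\np$-hard. If the imitations are bijective, it suffices that they are definable in $\Cw$.
\end{proposition}

\begin{proof}
Let $\phi$ define $Q$, and let $\chi$ be the sentence of Lemma~\ref{lem:witness}(d). Choose $k$ bounding the number of variables of $\chi$ and the arities of the relations $S_\psi$, and take $\mB,\mB'$ for this $k$. If the logic is not $\np$-hard, Theorem~\ref{thm:symmetry} gives a witness in some $n\mB$ that is symmetric at one copy. By Lemma~\ref{lem:transfer}, $\chi$ holds in an expansion of $\mB'+(n-1)\mB$. So this structure satisfies $\phi$, a contradiction.
\end{proof}

\subsection{The case of first-order atoms}

\begin{theorem}\label{thm:even}
Let the members of $\calD$ be first-order, or more generally definable in $\Lw$. Then $\fo(\calD)$ is $\np$-hard if it defines any one of the following classes:
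\begin{enumerate}[(a)]
\item the sets of even size;
\item the structures $(A,P)$ with $|P|=|A\setminus P|$;
\item the graphs with a perfect matching.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\mB$ and $\mB'$ be sets of sizes $2k$ and $2k+1$. For (c), take the complete graphs on these sets. For (b), take the same sets and let $P$ have $k$ elements in both. In each case the partial isomorphisms with at most $k$ elements form a $k$-system. Every partial isomorphism of $\mB$ to itself extends to an automorphism, so $\mB'$ $k$-imitates $\mB$. Now apply Proposition~\ref{prop:general}.
\end{proof}

\subsection{The case of atoms with counting}

An atom that can count may simply state that the universe has even size. For such atoms we turn to linear equations. The equivalence in the next lemma goes back to \cite{CFI92,ABD09}. We give the proof because we also need the condition on automorphisms.

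\begin{lemma}\label{lem:CFI}
For every prime $p$ and every $k\ge1$ there are systems $\mE\in\LIN_p$ and $\mE'\notin\LIN_p$ such that $\mE'$ bijectively $k$-imitates $\mE$.
\end{lemma}

\begin{proof}
In the complete graph on $2k+2$ vertices, replace each vertex by a cycle of length $2k+1$, attaching the old edges to distinct vertices of the cycle. The result is a connected cubic graph $H$. If a set $Z$ of at most $k$ edges is deleted, at least $k+2$ of the cycles remain intact, and they remain connected to each other. Hence $H-Z$ has a component $\beta(Z)$ containing more than half of the vertices. If $Z\subseteq Z'$, then $\beta(Z')\subseteq\beta(Z)$.

Orient the edges. Put $\epsilon(v,e)=1$ if $v$ is the tail of $e$, and $\epsilon(v,e)=-1$ if it is the head. For $f\colon E(H)\to\Z_p$ let $\partial f(v)=\sum_{e\ni v}\epsilon(v,e)f(e)$. Write $1_v$ for the characteristic function of $\{v\}$. For each path from $v$ to $w$ there is an $f$ that vanishes outside the path and has $\partial f=1_v-1_w$.

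For $t\colon V(H)\to\Z_p$, the system $\mE_t$ has variables $x_{e,a}$ with $e\in E(H)$ and $a\in\Z_p$. For each vertex $v$, with incident edges $e_1,e_2,e_3$ in a fixed order, and all $a_1,a_2,a_3\in\Z_p$, it has the equation
\[ \sum_{j=1}^3\epsilon(v,e_j)\,x_{e_j,a_j}=t(v)+\sum_{j=1}^3\epsilon(v,e_j)\,a_j. \]
The map $\hat f\colon x_{e,a}\mapsto x_{e,a+f(e)}$ is an isomorphism from $\mE_t$ to $\mE_{t-\partial f}$.

Fix a vertex $v_0$, and put $\mE=\mE_0$ and $\mE'=\mE_{1_{v_0}}$. Setting $x_{e,a}=a$ solves $\mE$. In $\mE'$, the equations with $a_1=a_2=a_3=0$ add up to $0=1$.

For a set $U$ of at most $k$ variables, let $Z_U$ be the set of their edges. Call $f$ \emph{good for $U$} if $\partial f=1_{v_0}-1_v$ for some $v\in\beta(Z_U)$, and call $v$ the \emph{end} of $f$. Let $\calF$ consist of the restrictions of $\hat f$ to $U$, where $f$ is good for $U$. This family is non-empty since $H$ is connected. It is closed under restrictions by the monotonicity of $\beta$.

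If $f$ is good for $U$ with end $v$, then $\hat f$ is an isomorphism from $\mE'$ to $\mE_{1_v}$. The latter differs from $\mE$ only in the equations at $v$, each of which involves all three edges at $v$. One of these edges is outside $Z_U$, because $\beta(Z_U)$ has more than one vertex. So the members of $\calF$ are partial isomorphisms from $\mE'$ to $\mE$.

Using a path in $\beta(Z_U)$, we can move the end of a good $f$ to any vertex of $\beta(Z_U)$ without changing $f$ on $Z_U$. This gives the two remaining properties.

First, let $f_1,f_2$ be good for $U$. We may assume that they have the same end. Then $h=f_2-f_1$ satisfies $\partial h=0$, so $\hat h\in\Aut(\mE)$, and $\hat f_2=\hat h\circ\hat f_1$.

Second, let $f$ be good for $U$, where $|U|<k$. For each edge $e$ choose $f_e$ that agrees with $f$ on $Z_U$ and has its end in $\beta(Z_U\cup\{e\})$. The map $b(x_{e,a})=x_{e,a+f_e(e)}$ is a bijection. Adding the pair $(x_{e,a},b(x_{e,a}))$ to the restriction of $\hat f$ to $U$ gives the restriction of $\hat f_e$ to $U\cup\{x_{e,a}\}$, which belongs to $\calF$.
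\end{proof}

\begin{theorem}\label{thm:lin}
Let the members of $\calD$ be definable in $\Cw$. If $\fo(\calD)$ defines $\LIN_p$ for some prime $p$, then it is $\np$-hard.
\end{theorem}

\begin{proof}
A disjoint union of systems is solvable exactly when all its parts are. So Proposition~\ref{prop:general} applies to the systems of Lemma~\ref{lem:CFI}.
\end{proof}

\begin{corollary}\label{cor:capture}
Under the lax semantics the following are equivalent.
\begin{enumerate}[(1)]
\item $\fo(\calD)$ captures $\Ptime$ for some set $\calD$ of first-order dependencies.
\item $\fo(\calD)$ captures $\Ptime$ for some set $\calD$ of $\Cw$-definable dependencies.
\item $\Ptime=\np$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (1) implies (2). A logic as in (2) is tractable and defines $\LIN_2$, so Theorem~\ref{thm:lin} gives (3). Finally, dependence atoms are first-order and dependence logic captures $\np$ \cite{Vaa07}, so (3) implies (1).
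\end{proof}

For constraint satisfaction problems we can locate the frontier exactly.

\begin{theorem}\label{thm:csp}
Let $\mT$ be a finite structure.
\begin{enumerate}[(a)]
\item If $\CSP(\mT)$ has bounded width, it is definable in inclusion logic.
\item Otherwise, every logic $\fo(\calD)$ with $\Cw$-definable dependencies that defines $\CSP(\mT)$ is $\np$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
The complement of a Datalog query is definable in positive greatest fixed point logic, so (a) is a consequence of \cite{GH13}.

For (b), take $p$, $d$ and primitive positive formulas $\gamma_R$, one for each relation $R$ of $\mT_p$, from Theorem~\ref{thm:BK}. From a system $\mA$ of equations modulo $p$ we build a structure $\Theta(\mA)$ by the usual gadget replacement. Take $d$ elements for each variable of $\mA$. For each equation $R(x,y,z)$, take new elements for the quantified variables of $\gamma_R$, and impose the atoms of $\gamma_R$ on these and on the elements belonging to $x,y,z$. Finally, identify elements as the equality atoms require. Then $\Theta(\mA)\in\CSP(\mT)$ if and only if $\mA\in\LIN_p$. The construction commutes with disjoint unions, and each automorphism of $\mA$ induces one of $\Theta(\mA)$.

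Before the identification, each element has a name consisting of a tag from a fixed finite set and a triple from $A$; for a variable $x$ we use the triple $(x,x,x)$. We code an $r$-ary relation on $\Theta(\mA)$ by listing all names of its tuples. This takes one $3r$-ary relation on $A$ for each $r$-tuple of tags.

Let $\phi\in\fo(\calD)$ define $\CSP(\mT)$. There is a sentence $\chi'\in\Cw$ saying that given relations on $A$ code a witness of $\phi$ in $\Theta(\mA)$. This follows from Lemma~\ref{lem:witness}(d) and the closure of $\Cw$ under interpretations \cite{Ott97}. Indeed, the equivalence of names is generated by a first-order relation, so it is definable in $\Lw$. Moreover, the number of classes with a given property is determined by the numbers, for all $j$, of names with that property whose class has size $j$, and $\Cw$ can count tuples.

Choose $k$ bounding the number of variables of $\chi'$ and the arities of the coding relations. Take $\mE,\mE'$ from Lemma~\ref{lem:CFI}, and suppose that the logic is not $\np$-hard. Theorem~\ref{thm:symmetry}, applied to $\mB=\Theta(\mE)$, gives a witness in some $n\mB\cong\Theta(n\mE)$ that is symmetric at one copy. Its code is invariant under $\Aut(\mE)$ acting on the corresponding copy of $\mE$. By Lemma~\ref{lem:transfer}, $\chi'$ holds in an expansion of $\mA=\mE'+(n-1)\mE$. So $\Theta(\mA)\models\phi$, although $\mA$ is unsolvable. This is a contradiction.
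\end{proof}

Over a two-element domain, the non-trivial problems of bounded width are the fragments of $2$-\pb{sat}, \pb{horn-sat} and \pb{dual-horn-sat}. Up to exchanging the truth values, these are the problems to which the algorithms of \cite{DKRV} reduce. Unless $\Ptime=\np$, no tractable logic with $\Cw$-definable atoms expresses any other non-trivial Boolean constraint satisfaction problem.

\section{Extensions of inclusion logic}

In inclusion logic, every team has a unique largest subteam satisfying a given formula. Here we show that, under (H), a weakened form of this property characterizes the tractable extensions of inclusion logic. We then construct a proper extension that is tractable.

\subsection{A criterion for tractability}

We begin by reversing the dual-Horn translation of \cite{DKRV}. The formula below is built on the $\Ptime$-complete formula $(x\subseteq z\wedge y\subseteq z)\vee u=v$ of Hannula and Hella \cite{HH22}.

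Fix formulas $\phi_1,\dots,\phi_m$, finite sets $V_j\supseteq\Fr(\phi_j)$ and a number $\ell$. The \emph{constrained problem} for these data is the following. The input is a structure $\mA$ and a dual-Horn formula $\Psi$ of length at most $|A|^\ell$, whose variables include $y_{j,s}$ for all $j\le m$ and $s\colon V_j\to A$. The question is whether $\Psi$ has a model in which, for every $j$, the team $\{s:y_{j,s}\text{ is true}\}$ satisfies $\phi_j$.

\begin{lemma}\label{lem:horn}
For sufficiently long tuples $\tu u,\tu v,\tu w$ of new variables and new relation symbols $I_j,O$, the constrained problem reduces in polynomial time to $\MC(\theta)$, where
\[ \theta:=\Bigl(\tu u\subseteq\tu w\wedge\tu v\subseteq\tu w\wedge\bigwedge_{j\le m}\bigl(\neg I_j(\tu w)\vee(I_j(\tu w)\wedge\phi_j)\bigr)\Bigr)\vee\neg O(\tu w). \]
\end{lemma}

\begin{proof}
Add a new propositional variable $o$, which is required to be true, and make it the premise of each clause that has no negative literal. Every clause now has the form $z\to z_1\vee\dots\vee z_r$ with $r\ge0$.

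For each propositional variable $z$, let $c_1,\dots,c_t$ be the clauses with premise $z$, where $t\ge0$. Introduce symbols $z^0,\dots,z^t$ with $z^0=z$. Name all symbols and clauses by distinct tuples from $A$. Let the team $X$ have the following rows, for all variables $z$ and clauses $c$:
\[
\begin{array}{|c|c|c|l}
\cline{1-3}
\tu w&\tu u&\tu v&\\
\cline{1-3}
z^{i-1}&z^i&c_i&\quad(1\le i\le t)\\
z^t&z^t&z^t&\\
c&z'&z'&\quad(z'\text{ in the conclusion of }c).\\
\cline{1-3}
\end{array}
\]
Each propositional variable $z$ is the $\tu w$-value of exactly one row, which we call the row of $z$. The row of $y_{j,s}$ agrees with $s$ on $\Fr(\phi_j)$. All other entries are arbitrary. Let $I_j$ consist of the variables $y_{j,s}$, and let $O=\{o\}$.

If a subteam $Y$ satisfies the two inclusion atoms, then the variables whose rows are in $Y$ form a model of all the implications. Conversely, every model arises in this way: take the rows of the first two kinds for all true $z$, and those of the third kind for all true $z'$. The disjunct $\neg O(\tu w)$ accepts every row except that of $o$. The $j$th conjunct says that the rows of $Y$ with $\tu w$-value in $I_j$ satisfy $\phi_j$. The claim follows by locality.
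\end{proof}

The \emph{disjunction-width} of a quantifier-free formula \cite{DKRV} is $0$ for literals and $1$ for dependency atoms. It is the maximum of the widths of the parts for a conjunction, and their sum for a disjunction. A \emph{largest $\phi$-subteam} of $X$ is a subteam of maximum cardinality among those that satisfy $\phi$.

\begin{theorem}\label{thm:criterion}
Let $\calD$ be any set of dependencies, and consider these statements.
\begin{enumerate}[(1)]
\item $\fo(\subseteq,\calD)$ is tractable.
\item $\MC(\phi)\in\Ptime$ for all quantifier-free $\phi\in\fo(\subseteq,\calD)$ of disjunction-width $1$.
\item For every $\phi\in\fo(\subseteq,\calD)$ there is an algorithm that, given $\mA$ and a team $X$ with domain $\Fr(\phi)$, lists all largest $\phi$-subteams of $X$ in time polynomial in $|A|$.
\end{enumerate}
Then (1) and (2) are equivalent, and they follow from (3). If {\rm(H)} holds, all three are equivalent.
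\end{theorem}

\begin{proof}
Clearly (1) implies (2). Also (3) implies (1), because $X$ satisfies $\phi$ exactly when $X$ is on the list.

Assume (2). By Lemma~\ref{lem:witness}, model checking for a sentence is an instance of the constrained problem in which the $\phi_j$ are the occurrences of dependency atoms and $\Psi$ describes the strategies. In this case $\theta$ is quantifier-free and has disjunction-width $1$. So (1) holds.

Now assume (1) and (H), and fix $\phi$. Consider the following question about $\mA$, $X$ and a monotone circuit $C$ with inputs $y_s$, $s\in X$:
\begin{equation}\label{eq:query}
\text{is there $Y\subseteq X$ such that $\mA\models_Y\phi$ and $C$ accepts $Y$?}
\end{equation}
Acceptance is expressed by dual-Horn clauses with one variable for each gate: the output is true, a true conjunction has all its inputs true, and a true disjunction has a true input. Add $\neg y_s$ for $s\notin X$. By Lemma~\ref{lem:horn}, for each fixed polynomial bound on the size of $C$, question \eqref{eq:query} is decidable in polynomial time.

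Put $N=|X|$. Threshold functions have monotone circuits of size $O(N^2)$. Using them in \eqref{eq:query}, we either find that no subteam satisfies $\phi$, or determine the size $t$ of the largest $\phi$-subteams. We can force an assignment into $Y$ by a conjunct of $C$, and exclude one by deleting it from $X$. Thus backtracking lists the largest $\phi$-subteams with polynomial delay. It remains to bound their number $M$ by a polynomial.

Let $n\ge1$ satisfy $4^n<M$. Then $n\le N$. Regard subteams as vectors over $\Z_2$, and choose an affine map $h\colon\Z_2^X\to\Z_2^n$ uniformly at random. Its values at distinct points are uniform and pairwise independent. So the number of largest $\phi$-subteams mapped to a given vector has mean $M/2^n$ and variance at most $M/2^n$. By Chebyshev's inequality it is zero with probability at most $2^n/M$. As $4^n<M$, some $h$ maps the largest $\phi$-subteams onto $\Z_2^n$. Fix such an $h$.

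Let $\Gamma$ be a $3$-\pb{cnf} formula with $n$ variables. The function $Y\mapsto\Gamma(h(Y))$ has a circuit of size $O(N^3)$ with negations only at the inputs. Following Berkowitz \cite{Ber82}, replace each $\neg y_s$ by a monotone circuit saying that at least $t$ of the other inputs are true. This does not change the value on sets of size $t$. Let $C_\Gamma$ be the conjunction of the resulting circuit and the condition $|Y|\ge t$. It is monotone and has size $O(N^3)$.

No subteam of $X$ satisfying $\phi$ has more than $t$ members. Hence $C_\Gamma$ accepts such a subteam $Y$ exactly when $Y$ is a largest $\phi$-subteam and $h(Y)$ satisfies $\Gamma$. By the choice of $h$, question \eqref{eq:query} for $C_\Gamma$ has a positive answer exactly when $\Gamma$ is satisfiable.

By hard-wiring $\mA$, $X$, $t$ and $h$, we obtain a circuit for $3$-\pb{sat} on $n$ variables of size at most $|A|^c$, where $c$ depends only on $\phi$. By (H), $n<n_0$ or $2^{\varepsilon n}\le|A|^c$. This holds for every $n\ge1$ with $4^n<M$. Therefore $M\le4\max(4^{n_0},|A|^{2c/\varepsilon})$.
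\end{proof}

\subsection{A tractable logic beyond inclusion logic}

Let $\psi$ be a first-order sentence with relation symbols $P_1,\dots,P_a$ and $S_1,\dots,S_b$, where $a+b\ge1$. A \emph{solution} of $\psi$ in $\mA=(A,\tu P)$ is a tuple $\tu S$ of relations with $(\mA,\tu S)\models\psi$. Call $\psi$ \emph{listable} if all solutions in $\mA$ can be listed in time polynomial in $|A|$.

We associate a dependency $D_\psi$ with $\psi$. For a relation $R$ of arity $r+2$, let
\[ R^\circ=\{\tu c\in A^r:(\tu c,e,e)\in R\text{ for some }e\}. \]
Since $|A|\ge2$, every $r$-ary relation, even the empty one, is $R^\circ$ for a non-empty $R$. Consider structures $(A,\tu U,\tu V,\tu W)$ in which $U_i^\circ$ and $V_i^\circ$ have the arity $r_i$ of $P_i$, and $W_j^\circ$ has the arity of $S_j$. Such a structure is \emph{covered} if $U_i^\circ\cup V_i^\circ=A^{r_i}$ for all $i$. It is \emph{overlapping} if $U_i^\circ\cap V_i^\circ\ne\emptyset$ for some $i$. It belongs to $D_\psi$ if one of the following holds:
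\begin{itemize}
\item all its relations are empty;
\item it is covered and overlapping;
\item it is covered, and $\tu W^\circ$ is a solution of $\psi$ in $(A,\tu U^\circ)$.
\end{itemize}
This dependency is first-order. Note that being covered refers to the universe $A$.

\begin{theorem}\label{thm:list}
The class defined by $\exists\tu S\,\psi$ is definable in $\fo(D_\psi)$. If $\calD_{\rm list}$ is the set of all $D_\psi$ with $\psi$ listable, then $\fo(\subseteq,\calD_{\rm list})$ is tractable.
\end{theorem}

\begin{proof}
Let $\delta$ be the atom of $D_\psi$ with pairwise disjoint argument tuples $\tu x_iu_iu_i'$ for $U_i$, $\tu y_iv_iv_i'$ for $V_i$, and $\tu z_jw_jw_j'$ for $W_j$. Consider the existential closure of
\begin{equation}\label{eq:define}
\delta\wedge\bigwedge_{i\le a}\bigl((u_i\ne u_i'\vee P_i(\tu x_i))\wedge(v_i\ne v_i'\vee\neg P_i(\tu y_i))\bigr).
\end{equation}
It is true exactly when some non-empty team satisfies \eqref{eq:define}. The first-order conjuncts say that $U_i^\circ\subseteq P_i$ and $V_i^\circ\cap P_i=\emptyset$. This rules out overlap, so $\delta$ forces $U_i^\circ=P_i$ and makes $\tu W^\circ$ a solution. Conversely, given a solution, choose non-empty relations coding the $P_i$, their complements and the solution, and take their product as the team.

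For tractability, fix a sentence. We describe a recursive procedure that takes a dual-Horn formula $\Psi$ on the positions and decides whether some witness satisfies $\Psi$. Initially $\Psi$ describes the strategies. As in \cite{DKRV}, it also contains the clauses
\[ (\iota,s)\to\bigvee\{(\iota,s'):s'(\tu y)=s(\tu x)\} \]
for each occurrence $\iota$ of an inclusion atom $\tu x\subseteq\tu y$.

If $\Psi$ is unsatisfiable, answer no. Otherwise compute its greatest model $S$. If $S$ is a witness, answer yes. In the remaining case, some occurrence $\delta$ of an atom of some $D_\psi$ fails in $S_\delta$.

Let $S'$ be a witness satisfying $\Psi$, so that $S'\subseteq S$. Suppose that $S'_\delta\ne\emptyset$. Then the structure that $\delta$ receives from $S'$ is covered, and hence so is the one it receives from $S$. The latter is not overlapping, since $\delta$ fails in it. Thus, in $S$, the relations $U_i^\circ$ and $V_i^\circ$ partition $A^{r_i}$, and they must have the same values in $S'$. It follows that the value of $\tu W^\circ$ in $S'$ is a solution in the structure $(A,\tu U^\circ)$ computed from $S$.

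We therefore branch as follows. In one branch we add clauses saying that $\delta$ receives the empty team. If the structure received from $S$ is covered, we also list the solutions in $(A,\tu U^\circ)$ and make one branch for each. In it we fix $\tu U^\circ$ and $\tu V^\circ$ to their values in $S$, and $\tu W^\circ$ to that solution. Fixing a relation $R^\circ$ takes one positive clause for each of its tuples, and negative unit clauses for the positions that would contribute any other tuple. So the new formulas are dual-Horn. We answer yes if some branch does.

Every witness satisfying $\Psi$ survives in some branch. In each branch $\delta$ holds in all models, so it is never selected again. The depth of the recursion is thus bounded by the number of atoms in the sentence, and the branching is polynomial.
\end{proof}

The first part of the next corollary is an analogue of a result of Hella, Kolaitis and Luosto on fixed point logic with counting \cite{HKL96}. The second part uses padding as in \cite{BGS02}.

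\begin{corollary}\label{cor:beyond}
The tractable logic $\fo(\subseteq,\calD_{\rm list})$, whose atoms are first-order, has the following properties.
\begin{enumerate}[(a)]
\item There is a class $K$, containing a fraction $1-o(1)$ of the graphs on $\{1,\dots,n\}$, such that the logic defines $Q\cap K$ for every polynomial-time graph property $Q$.
\item The logic defines a class that is not definable in $\Cw$, and hence not in inclusion logic.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Babai, Erd\H os and Selkow \cite{BES80} give an isomorphism-closed class $K\in\Ptime$ of this density, and a polynomial-time algorithm that assigns to each graph in $K$ a linear order preserved by isomorphisms. Given an ordered graph, a deterministic polynomial-time machine can check that the graph is in $Q\cap K$ and that the order is the assigned one. Let $\psi$ say that $S_1$ is a linear order and that the other $S_j$ form the table of an accepting run of this machine, as in the proof of Fagin's theorem. The order determines the table. So there is exactly one solution for graphs in $Q\cap K$, and none otherwise, and it can be computed in polynomial time.

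(b) Consider structures with three sorts, called variables, colours and sets. Let $\psi(S)$ say the following.
\begin{itemize}
\item The variables carry a system of equations modulo $2$. Each variable has exactly one colour, and each colour belongs to at most two variables.
\item Under a given membership relation, some element of the third sort represents the empty set of colours, and the represented sets are closed under adding a colour.
\item $S$ is a set of variables whose characteristic function solves the system.
\end{itemize}
By the second condition every set of colours is represented. So there are at most $|A|^2$ sets of variables, and $\psi$ is listable by exhaustive search.

For any $k$, take the systems $\mE,\mE'$ of Lemma~\ref{lem:CFI} with $p=2$. Give $x_{e,a}$ the colour $e$, and add all sets of edges. The partial isomorphisms and bijections in the proof of that lemma preserve colours. Extended by the identity on colours and sets, they form a bijective $k$-system between the resulting structures. Only the first of these satisfies $\exists S\,\psi$.
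\end{proof}

The same atoms give evidence that logics with first-order atoms admit no dichotomy.

\begin{corollary}\label{cor:factoring}
There is a first-order dependency $D$ such that every model-checking problem of $\fo(\subseteq,D)$ reduces to integer factoring, and factoring reduces to one of them, by polynomial-time Turing reductions. If factoring has no polynomial-time algorithm and $\np\ne{\rm coNP}$, this logic is neither tractable nor $\np$-hard.
\end{corollary}

\begin{proof}
Let an ordered structure $(A,<,P)$ represent the number whose binary expansion is $1$ followed by the word $P$. Let $\psi$ say that $<$ is a linear order and that $\tu S$ consists of the sorted prime factorization of this number, in a fixed format, and the table of a deterministic polynomial-time verification of it. Such a verification exists because primality is in $\Ptime$ \cite{AKS04}. Each ordered structure has exactly one solution, and other structures have none. Put $D=D_\psi$.

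The procedure of Theorem~\ref{thm:list} runs in polynomial time with an oracle for factoring. Conversely, Lemma~\ref{lem:clauses} finds a witness for the existential closure of \eqref{eq:define}, from which the factorization can be read. For the last claim, recall that decision problems reducible to factoring lie in $\np\cap{\rm coNP}$.
\end{proof}

\begin{remark}
Some definability assumption on the atoms is needed in Corollary~\ref{cor:capture}. In the definition of $D_\psi$, take $b=0$ and replace $\psi$ by membership in an arbitrary polynomial-time class, adding a dummy relation symbol if its vocabulary is empty. The proof of Theorem~\ref{thm:list} shows that these atoms together give a logic that captures $\Ptime$. This gives no effective syntax for $\Ptime$, since it presupposes a list of all polynomial-time classes.
\end{remark}

\section{Conclusion}

We have shown that, under the lax semantics, a logic that has to break symmetry in each of many copies of a structure is $\np$-hard, whatever its atoms are. Unless $\Ptime=\np$, it follows that no tractable logic with first-order atoms expresses even cardinality, and that no logic with $\Cw$-definable atoms captures $\Ptime$. Under the same assumption, inclusion logic already defines every finite-domain constraint satisfaction problem that a tractable logic with such atoms can define.

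Several questions remain. We have not described exactly which classes are definable in tractable logics with first-order atoms, and by Corollary~\ref{cor:beyond} the answer is not inclusion logic. The proof of Lemma~\ref{lem:clauses} takes unions of strategies, so it does not apply to the strict semantics. We do not know whether the Turing reduction in Theorem~\ref{thm:symmetry} can be replaced by a many-one reduction. Finally, since that theorem makes no assumption on the atoms, a suitable analogue of Lemma~\ref{lem:transfer} might extend Corollary~\ref{cor:capture} to atoms definable with rank operators.

\end{document}
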